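# PREIMAGE MATCHING IS A UNIVERSAL EXPLORATION ALGORITHM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Preimage matching (PIM) fits a density model by maximum likelihood and follows the behavior that the model predicts would precede an unseen goal. It explores well in experiments, but has had no exploration guarantee. We prove that PIM, applied to whole plans, is *universal*. If any algorithm can reach the goal in $N$ episodes throughout a class $\mathcal F$ of environments, then PIM misses it in at most about $N\log|\mathcal F|$ episodes, up to factors polynomial in the resolution of the states and the quality of the model. No bonus is used, and the class is arbitrary. The model must be a normalizing flow of bounded distortion whose log-loss is competitive with the best isotropic Gaussian prediction. The restriction on the model is essential, because better prediction can destroy exploration. On one $n$-dimensional class a flow misses $O(n)$ times, while the exact Bayesian predictive, optimism and posterior sampling all need $e^{\Omega(n)}$ episodes. As an application, PIM reaches goals under any class of continuous, coarsely injective dynamics, including neural networks, at a cost linear in their description length.

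## 1 INTRODUCTION

Provable exploration is normally built by hand: an agent maintains a confidence set, an ensemble or an information measure, and a separate rule converts it into behavior. The PIM paper (Anonymous, 2026) reports that this machinery may be unnecessary. Its agent fits a normalizing flow to the states it visits, asks the flow what would precede a goal it has never seen, and imitates the answer. The failed attempts correct the flow, and the agent eventually builds eight-cube structures. The accompanying theory assumes coverage and, as its authors note, leaves exploration aside. The central question therefore remains: *when does prompting a generative model with an unseen goal explore efficiently, and why?*

For a well-conditioned flow that predicts well, the answer is *whenever anything does*. Such a flow cannot place a little mass on a distant possibility without widening in every direction, including the direction of the goal. It finds the goal likely under a plan only if the plan is expected to end nearby or its outcome is hard to predict. Playing that plan either succeeds or teaches something. If no such plan exists, no algorithm can succeed quickly.

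The contributions are these:

- **Universality.** PIM competes with the best algorithm for every class of environments (Theorem 1) and with the Bayes-optimal agent for every prior (Corollary 3). The result extends to stochastic MDPs (Corollary 4).
- **Prediction suffices.** With no class or prior, the number of misses is bounded by the flow's worst-case cumulative excess log-loss per coordinate (Corollary 2).
- **A new tractable family.** Coarsely injective dynamics are learnable with no eluder dimension or Lipschitz constant in the bound (Theorem 5).
- **Wrong predictions are necessary.** The exact predictive distribution can be exponentially slower than a flow (Theorem 7). The overheads in distortion and description length cannot be removed (Proposition 8).

## 2 RELATED WORKS

**Emergent exploration.** Liu et al. (2025) observed exploration in single-goal contrastive RL. Bastankhah et al. (2026) described the equilibria of its representations, without a sample bound. Anonymous (2026) found the effect across density estimators and sketched an informal link to Bayesian RL. Corollary 3 gives a rigorous link of that kind. We do not use that paper's policy improvement theorem.

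**General exploration principles.** Guarantees for optimism and posterior sampling need structure such as bounded eluder dimension (Russo & Van Roy, 2013). Algorithms that are near-optimal for arbitrary classes are known (Amin et al., 2011; Foster et al., 2021; 2023), but they optimize an explicit measure of information. Our contribution is that conditioning a density model achieves this too. Lemma A3 adapts the lower-bound argument of those works.

**Goal likelihood and information ratios.** The ratio in Lemma A1 is a version of the information ratio (Russo & Van Roy, 2018; Kirschner & Krause, 2018). Scoring a target value by its likelihood is classical for Gaussian processes (Kushner, 1964; Jones, 2001). Here the posterior is arbitrary, and the flow's *mismatch* with it produces the ratio. Russo and Van Roy also showed that optimism and posterior sampling ignore revealing actions. Theorem 7 builds on that idea.

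**Control with nonlinear models.** Dong et al. (2021) avoid the eluder dimension by targeting local optima. Leibovich et al. (2023) prove that prompting an inverse model converges for nearly linear bijections. Theorem 5 is global and requires no near-linearity. It is related in spirit to the query-efficiency of succinctly described total search problems (Komargodski et al., 2017).

## 3 PRELIMINARIES

**Plans and outcomes.** In episode $k$ the agent plays a plan $u_k\in\mathcal U$. An environment consists of an outcome map $F:\mathcal U\to\mathbb R^n$ and observation laws $Q_F(\cdot\mid u)$. The true environment $F^\star$ belongs to a countable class $\mathcal F$, and the goal is $g\in\mathbb R^n$. Episode $k$ is a *miss* if $\|F^\star(u_k)-g\|>\varepsilon$. We write $\mathrm{Miss}_T$ for the number of misses in $T$ episodes.

Let $h(P,Q)=1-\int\sqrt{PQ}$ be the squared Hellinger distance. We fix scales $0<\tau\le D$ such that $\|F(u)-g\|\le D$ and

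$$\frac{\|F(u)-F'(u)\|^2}{D^2}\le h\big(Q_F(\cdot\mid u),Q_{F'}(\cdot\mid u)\big)\le\frac{\|F(u)-F'(u)\|^2}{\tau^2}\tag{1}$$

for all $F,F',u$. This condition concerns how outcomes are measured and places no restriction on the dynamics.

*Example 1 (deterministic MDPs).* A plan is a sequence of at most $H$ actions from a fixed start, and its outcome is the observed final state. Then (1) holds with $D$ the diameter of the state space and $\tau$ the smallest distance between states. An ordinary closed-loop episode can be simulated by $H$ plans.

*Example 2 (noisy sensors).* Continuous states are observed with Gaussian noise of variance $\varsigma^2$ per coordinate, so $h=1-\exp(-\|F(u)-F'(u)\|^2/8\varsigma^2)$. Then (1) holds with $\tau^2=8\varsigma^2$ and $D^2=\tau^2+\text{diameter}^2$.

**Normalizing flows.**

**Definition 1.** *An $L$-flow is the law of $\Phi(Z)$, where $Z\sim\mathcal N(0,I/n)$ and $\Phi$ is a $C^1$ diffeomorphism of $\mathbb R^n$ satisfying, for some $s>0$,*

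$$s\|z-z'\|\le\|\Phi(z)-\Phi(z')\|\le Ls\|z-z'\|.$$

Location and scale are unrestricted. Isotropic Gaussians are 1-flows.

## 4 METHOD: PREIMAGE MATCHING OVER PLANS

### 4.1 The algorithm

> **Preimage matching.** In episode $k$:
> 1. Using the earlier episodes, fit an $L$-flow $\hat p_k(\cdot\mid u)$ that predicts the outcome of $u$ plus Gaussian training noise of scale $\sigma$.
> 2. Form the preimage of the goal, $\pi_k(u)\propto\lambda_k(u)\,\hat p_k(g\mid u)$, where $\lambda_k$ is the even mixture of $\pi_{k-1}$ and the uniform distribution.
> 3. Play $u_k\sim\pi_k$.

We use only one property of steps 2 and 3. Given the past, with probability at least $1-1/T$,

$$\log\hat p_k(g\mid u_k)\ \ge\ \sup_u\log\hat p_k(g\mid u)-\Lambda.\tag{2}$$

For finite $\mathcal U$, the plans violating (2) have $\pi_k$-mass at most $2|\mathcal U|e^{-\Lambda}$, so sampling gives $\Lambda=\log(2T|\mathcal U|)$. In Example 1 with $A$ actions this is $O(H\log A+\log T)$. Maximizing the log-likelihood reward gives $\Lambda=0$. Below, PIM may use any planner that satisfies (2), and $\mathcal U$ may be infinite.

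### 4.2 What is asked of the model

Fix a prior $w$ with full support on $\mathcal F$, and set

$$w_k(F)\propto w(F)\prod_{j<k}Q_F(o_j\mid u_j)^{1/2},$$

where $o_j$ is the $j$th observation. With exact observations, this is the prior restricted to the consistent environments. The prior serves only to measure the model, and the algorithm need not know it.

Let $Y=F(u)+\sigma\xi$, with $F\sim w_k$ and $\xi$ an independent standard Gaussian. The *excess log-loss per coordinate* is

$$\mathcal E_k(u)=\frac1n\Big(\mathbb E[-\log\hat p_k(Y\mid u)]-\min_{q\text{ isotropic Gaussian}}\mathbb E[-\log q(Y)]\Big).$$

**Assumption 1.** *For some $R\ge1$, we have $\mathcal E_k(u)\le R$ for all $u$ and all $k\le T$.*

Let $B$ be the expected number of episodes $k\le T$ with $\mathcal E_k(u_k)>1$.

The goal appears nowhere in this assumption. Our bounds are linear in $R$, so likelihoods on unplayed plans may be off by an exponential factor. The maximizer of expected log-likelihood over any family of $L$-flows containing the isotropic Gaussians has $R=1$ and $B=0$.

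**Noise level.** Each result specifies numbers $\Gamma,\varepsilon_0\ge0$. Given these, we set

$$\kappa=2050\,RL^5,\qquad K=\kappa\Big(\Gamma+1+\frac\Lambda n+\log\frac D\varepsilon\Big),\qquad n\sigma^2=\frac{\varepsilon^2}{16K},\tag{3}$$

and require $0<\varepsilon\le D$ and $\varepsilon^2\ge32\kappa\varepsilon_0^2$. When $\varepsilon_0=0$, any smaller $\sigma>0$ also works.

## 5 RESULTS

- **Q1** How does PIM compare with the best possible algorithm? (Sec. 5.1)
- **Q2** Is a prior needed, and is PIM close to Bayes-optimal when there is one? (Sec. 5.2)
- **Q3** What happens under stochastic dynamics? (Sec. 5.3)
- **Q4** Which high-dimensional problems become tractable? (Sec. 5.4)
- **Q5** Does the choice of density model matter? (Sec. 5.5)

All proofs are in App. A.

### 5.1 PIM is universal (Q1)

For an isotropic Gaussian with mean $\mu$ and total variance $V$, the negative log-likelihood of the goal is an affine function of

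$$\frac{\|g-\mu\|^2}{V}+\log V.$$

We show that small log-loss forces every $L$-flow to rank plans roughly in this way, with $\mu$ and $V$ the moments of $Y$. We then show that the existence of any efficient algorithm guarantees a plan for which the ratio is small.

**Theorem 1.** *Suppose that some algorithm, in every $F\in\mathcal F$ and with probability at least $1/2$, plays a plan with $\|F(u)-g\|\le\varepsilon_0$ within $N$ episodes. Take $\Gamma=1600ND^2/\tau^2$. Under Assumption 1, for every $F^\star\in\mathcal F$, PIM satisfies*

$$\mathbb E[\mathrm{Miss}_T]\ \le\ 1+B+16K\,\frac{D^2}{\varepsilon^2}\log\frac1{w(F^\star)}.\tag{4}$$

For illustration, take Example 1 with $\varepsilon_0=0$, a uniform prior and a maximum-likelihood flow of constant distortion. With states in $\{0,1\}^n$, PIM reaches the goal exactly in all but $O((n^2N+\Lambda)\log|\mathcal F|)$ episodes in expectation. With one-hot states and $\Lambda=0$, the bound is $O(N\log|\mathcal F|)$. Since (4) counts all misses, it also shows that exploration stops by itself.

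### 5.2 Without a prior, and with one (Q2)

The first corollary applies to any training procedure, including training from scratch.

**Corollary 2.** *Let $F^\star$ be any environment in which some plan has outcome $g$. Suppose that, on every sequence of $T$ plans, the learner outputs $L$-flows with*

$$\sum_{k\le T}\mathrm{KL}\big(\mathcal N(F^\star(u_k),\sigma^2I)\,\|\,\hat p_k(\cdot\mid u_k)\big)\le nR.$$

*Take $\Gamma=\varepsilon_0=0$. Then $\mathbb E[\mathrm{Miss}_T]\le R+1$.*

The second compares PIM with the Bayes-optimal agent. Write $\mathrm{Ent}(w)$ for Shannon entropy.

**Corollary 3.** *Draw $F^\star\sim w$, and let Assumption 1 hold with $w_k$ the ordinary posterior. Suppose that some algorithm reaches accuracy $\varepsilon_0$ within $N$ episodes with overall probability at least $1-\delta$. With $\Gamma$ as in Theorem 1, there is an event $G$ of probability at least $1-2\delta$ such that*

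$$\mathbb E[\mathrm{Miss}_T\,\mathbb 1_G]\le1+B+32K\frac{D^2}{\varepsilon^2}\mathrm{Ent}(w).$$

### 5.3 Stochastic dynamics (Q3)

**Corollary 4.** *Let $\mathcal M$ be a finite class of finite episodic MDPs, and let all algorithms play policies from a finite set $\Pi$. Take $R,L=O(1)$ and $B=\Lambda=0$. Suppose that some algorithm, in each MDP and with probability at least $1/2$, plays a good policy within $N$ episodes.*

*(a) Let "good" mean success probability at least $p$. For a suitable encoding of outcomes, PIM plays a policy with success probability below $p-\varepsilon$ only $O(1+N\varepsilon^{-4}\log|\mathcal M|)$ times in expectation.*

*(b) Let "good" mean $\mathbb E\|s_H-g\|^2\le\alpha^2$, with states as in Example 1, and suppose that the simulator's seed can be fixed. Apply PIM to the states observed under one batch of random seeds. With probability at least $2/3$, it finds a policy and a time $t$ with $\mathbb E\|s_t-g\|^2=O(\alpha^2)$. The number of episodes is polynomial in $N$, $H$, $D/\tau$, $D/\alpha$ and $\log(|\mathcal M||\Pi|)$.*

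### 5.4 Tractable problems beyond the eluder dimension (Q4)

Suppose we know only that very different plans have different outcomes. At finer scales the dynamics may fold, flatten or vary arbitrarily fast, and the direction in which each control acts is unknown.

**Theorem 5.** *Let $\mathcal U$ be the closed ball of radius $a$ about $0$ in $\mathbb R^n$, and let $r>0$. Suppose that every $F\in\mathcal F$ is continuous, that $\|F(0)-g\|\le r$, and that*

$$\|u-u'\|\ge a\ \Longrightarrow\ \|F(u)-F(u')\|\ge2r.$$

*Under Assumption 1, the bound (4) holds with $\Gamma=4D^2/r^2$ and $\varepsilon_0=0$. Only the left inequality in (1) is needed.*

For networks with $d$ parameters of $b$ bits each, the uniform prior has $\log(1/w(F^\star))\le db$, whatever the architecture.

When the direction of control is known, even a learned variance is unnecessary. The next statement combines Brouwer's theorem with the gradient descent bound of Cesa-Bianchi et al. (1996).

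**Proposition 6.** *Let $F^\star(u)=u+W^\star\phi(u)$ be observed exactly, where $\phi$ is continuous and $\|\phi\|\le1$. Let $\mathcal U$ contain the ball of radius $2\|W^\star\|_F$ about $g$. Use the model $\mathcal N(u+W_k\phi(u),\sigma^2I)$, starting from $W_1=0$ and taking one log-likelihood gradient step of size $\sigma^2$ on each observed outcome. If $u_k$ maximizes the likelihood of $g$, then*

$$\sum_k\|F^\star(u_k)-g\|^2\le\|W^\star\|_F^2.$$

### 5.5 The density model matters (Q5)

Call an algorithm *literal* if each plan it plays would succeed in at least one environment of the class. Posterior sampling and confidence-set optimism are literal. A flow need not be, since it assigns likelihood to impossible outcomes.

**Theorem 7.** *For each $n\ge8$ there is a class of $\lfloor e^{n/8}\rfloor$ environments satisfying the conditions of Theorem 5 with the following properties. Take $\varepsilon=1/8$, $\Lambda=0$ and $F^\star$ uniform.*

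*(a) PIM with the maximum-likelihood isotropic Gaussian has $O(n)$ expected misses. The learner of Proposition 6 has at most $128$.*

*(b) A literal algorithm succeeds within $t$ episodes with probability at most $t/|\mathcal F|$.*

*(c) At the same noise level as in (a), PIM with the exact posterior predictive is literal, although this model has the smallest possible log-loss.*

**Proposition 8.** *The overheads of Theorem 1 are necessary in the following sense, even when $N\le3$ and $D/\tau=O(1)$.*

*(a) Any rule that sees only the history and the posterior law of each single outcome $F(u)$ has $\Omega(\log|\mathcal F|/\log\log|\mathcal F|)$ expected misses on some arbitrarily large classes.*

*(b) For each $L\ge4$ there are a class of size $\lfloor L^2/4\rfloor$ and an $L$-flow model with $R=1$ and $B=0$ for which PIM with $\Lambda=0$ has $\Omega(L^2)$ expected misses.*

## 6 CONCLUSION AND FUTURE WORK

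A well-conditioned flow that predicts well explores nearly as efficiently as any algorithm. Uncertainty still plays a role, but needs no separate mechanism: log-loss stores it in the width of the flow, and the likelihood of the goal reads it out. Since the exact predictive can fail, greater expressiveness alone need not improve exploration.

**Limitations.** We analyze PIM over whole plans. The implementation of Anonymous (2026) conditions on state-action pairs and uses PPO, and our theorems do not cover it directly. The bounds count episodes, and satisfying (2) may be computationally hard. Assumption 1 constrains unplayed plans, and we do not prove that ordinary replay training of a deep flow meets it. In Example 2 and Corollary 4(a), the flow predicts quantities that are not directly observed, so its training targets must be inferred or simulated.

## 7 STATEMENTS

**AI use.** This paper was written by an AI system.

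**Reproducibility.** There are no experiments. App. A contains all proofs and states the standard facts that they use.

## A THEORETICAL DERIVATIONS AND PROOFS

We use three standard facts: $h$ is convex in each argument, $\sqrt h$ is a metric, and $\mathrm{TV}^2\le2h\le\mathrm{KL}$.

Given a distribution on $\mathcal F$, write $\mu(u)=\mathbb EF(u)$ and $v(u)=\mathbb E\|F(u)-\mu(u)\|^2$. Both $v(u)$ and $\|g-\mu(u)\|^2$ are at most $D^2$. Call $u$ a *witness* for the distribution if

$$\|g-\mu(u)\|^2\le\Gamma v(u)+2\varepsilon_0^2.$$

### A.1 A flow that predicts well scores the goal by a ratio

For a density $q$, put $\ell_q(y)=-\frac2n\log q(y)-\log\frac{2\pi}n$.

**Lemma A1.** *Let $Y$ have mean $\mu$ and total variance $V=\mathbb E\|Y-\mu\|^2>0$. Let $q$ be an $L$-flow whose excess log-loss per coordinate on $Y$ is at most $\eta$, where $\eta\ge1$. With $\rho=\|g-\mu\|^2/V$,*

$$\ell_q(g)\le\log V+12\eta L^3(\rho+1).\tag{5}$$

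*If $\eta=1$, then also*

$$\ell_q(g)\ge\log V+\frac\rho{41L^2}-6L.\tag{6}$$

*Proof.* **Envelope.** By the change of variables formula, $\ell_q(y)=\|z\|^2+\frac2n\log|\det\nabla\Phi(z)|$ at $z=\Phi^{-1}(y)$. The singular values of $\nabla\Phi$ lie in $[s,Ls]$. With $y_0=\Phi(0)$, this gives

$$\frac{\|y-y_0\|^2}{L^2s^2}+\log s^2\le\ell_q(y)\le\frac{\|y-y_0\|^2}{s^2}+\log(L^2s^2).\tag{7}$$

For isotropic Gaussians both bounds are equalities with $L=1$, so the best one has $\mathbb E\ell(Y)=1+\log V$. Hence $\mathbb E\ell_q(Y)\le1+\log V+2\eta$.

**Log-loss fixes the location and scale.** Put

$$x=\frac V{L^2s^2},\qquad b=\frac{\|\mu-y_0\|^2}{L^2s^2},\qquad c=1+2\eta+2\log L\le3\eta L.$$

Averaging the lower bound in (7) over $Y$ gives $x+b-\log x\le c$. Since $x,b\ge0$ and $\log x\le x/2$,

$$e^{-c}\le x\le2c,\qquad b\le c,\qquad b+\log x\le c.$$

**Evaluating at the goal.** We have $\|g-y_0\|^2\le2\rho V+2bL^2s^2$. By (7),

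$$\ell_q(g)\le2L^2(\rho x+b)+\log V-\log x\le\log V+4cL^2(\rho+1),$$

which gives (5). Similarly $\|g-y_0\|^2\ge\rho V/2-bL^2s^2$, so

$$\ell_q(g)\ge\frac{\rho x}2-b+\log V-\log x-2\log L\ge\log V+\frac{e^{-c}\rho}2-2c.$$

For $\eta=1$ we have $2e^c=2e^3L^2\le41L^2$ and $2c\le6L$, which gives (6). □

### A.2 Misses correct the model

Call episode $k$ *regular* if $w_k$ has a witness, (2) holds, and $\mathcal E_k(u_k)\le1$. Define

$$e_k=\mathbb E_{F\sim w_k}\|F(u_k)-F^\star(u_k)\|^2=v(u_k)+\|\mu(u_k)-F^\star(u_k)\|^2.$$

**Lemma A2.** *Under Assumption 1, every regular miss has $e_k\ge\varepsilon^2/(16K)$. If every distribution on $\mathcal F$ has a witness, then (4) holds.*

*Proof.* **A miss is informative.** Let $\nu=n\sigma^2$, $\Delta=\|g-\mu(u_k)\|$, $V=v(u_k)+\nu$ and $\rho=\Delta^2/V$. If $\Delta<\varepsilon/2$, a miss has $\|\mu(u_k)-F^\star(u_k)\|>\varepsilon/2$, and the claim follows. So assume $\Delta\ge\varepsilon/2$.

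The witness has total variance $V^\circ\le2D^2$ and ratio at most $\bar\rho=\Gamma+2\varepsilon_0^2/\nu$. Apply (6) to $u_k$ and (5) to the witness with $\eta=R$, and connect them by (2):

$$\frac\rho{41L^2}\le12RL^3(\bar\rho+1)+6L+\frac{2\Lambda}n+\log\frac{V^\circ}V.$$

Since $V\ge\varepsilon^2/(4\rho)$ and $\log(656L^2)\le7L$,

$$\log\frac{V^\circ}V\le\log(8\rho)+2\log\frac D\varepsilon\le\frac\rho{82L^2}+7L+2\log\frac D\varepsilon.$$

Combining the two displays and using (3),

$$\rho\le\kappa\Big(\bar\rho+1+\frac\Lambda n+\log\frac D\varepsilon\Big)=K+\frac{2\kappa\varepsilon_0^2}\nu\le2K.$$

Therefore $\varepsilon^2/4\le\Delta^2\le2Kv(u_k)+\varepsilon^2/8$, and so $e_k\ge v(u_k)\ge\varepsilon^2/(16K)$.

**Total information is bounded.** This is the standard argument for tempered posteriors (Zhang, 2006). Let

$$Z_k=\sum_Fw(F)\prod_{j<k}\sqrt{\frac{Q_F(o_j\mid u_j)}{Q_{F^\star}(o_j\mid u_j)}},$$

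so that $Z_1=1$ and $Z_k\ge w(F^\star)$. Given the past and $u_k$, the mean of $Z_{k+1}/Z_k$ is

$$1-\mathbb E_{F\sim w_k}h\big(Q_F(\cdot\mid u_k),Q_{F^\star}(\cdot\mid u_k)\big)\le1-e_k/D^2,$$

by the left inequality in (1). Using $\log z\le z-1$ and summing gives $\mathbb E\sum_ke_k\le D^2\log(1/w(F^\star))$.

If witnesses always exist, the expected number of irregular episodes is at most $1+B$. Adding the regular misses proves (4). □

### A.3 Any successful algorithm provides a witness

**Lemma A3.** *Let $w'$ be a distribution on $\mathcal F$. Suppose that, when $F\sim w'$, some algorithm reaches accuracy $\varepsilon_0$ within $N$ episodes with probability at least $1/2$. Then $w'$ has a witness for $\Gamma=1600ND^2/\tau^2$.*

*Proof.* **A reference run.** Let $\bar Q(\cdot\mid u)=\mathbb E_{F\sim w'}Q_F(\cdot\mid u)$. Let $\bar P$ be the law of the algorithm's run when each observation is drawn from $\bar Q$, and let $P_F$ be its law in $F$. Put $h_F(u)=h(Q_F(\cdot\mid u),\bar Q(\cdot\mid u))$. By convexity and (1),

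$$\mathbb E_Fh_F(u)\le\frac{\mathbb E_{F,F'}\|F(u)-F'(u)\|^2}{\tau^2}=\frac{2v(u)}{\tau^2}.\tag{8}$$

**Comparing the runs.** Fix $F$ in the support of $w'$. Halt the run just after it selects $u_j$, with $j\le N$, and before it observes, if

$$\|F(u_j)-g\|\le\varepsilon_0\quad\text{or}\quad\sum_{i\le j}h_F(u_i)>1/25.$$

Let $A_F$ be the event that it halts. A successful run halts, so $\mathbb E_FP_F(A_F^c)\le1/2$.

Let $Z$ be the product of $\sqrt{Q_F(o_j\mid u_j)/\bar Q(o_j\mid u_j)}$ over the observations received. Under $\bar P$, each factor has conditional mean $1-h_F(u_j)$. Thus $Z/\prod_j(1-h_F(u_j))$ has mean one, with the product over the same indices. The halting rule keeps this denominator at least $24/25$, so $\bar{\mathbb E}Z\ge24/25$.

Since $Z^2$ is the likelihood ratio of the halted run, Cauchy–Schwarz on $A_F$ and on its complement gives

$$\frac{24}{25}\le\sqrt{\bar P(A_F)}+\sqrt{P_F(A_F^c)}.$$

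Averaging over $F$ and applying Jensen's inequality, $\mathbb E_F\bar P(A_F)\ge(24/25-2^{-1/2})^2>1/16$.

**Extracting a plan.** Let $\beta(u)=w'\{F:\|F(u)-g\|\le\varepsilon_0\}$. Along the unhalted reference run,

$$\mathbb 1_{A_F}\le\sum_{j\le N}\Big(\mathbb 1\{\|F(u_j)-g\|\le\varepsilon_0\}+25h_F(u_j)\Big).$$

That run does not depend on $F$. Averaging and using (8), some plan $u$ has $\beta(u)+50v(u)/\tau^2>1/(16N)$.

If $v(u)\ge\tau^2/(1600N)$, then $\|g-\mu(u)\|^2\le D^2\le\Gamma v(u)$. Otherwise $\beta(u)>1/(32N)$, so some $F$ has both $\|F(u)-g\|\le\varepsilon_0$ and $\|F(u)-\mu(u)\|^2\le32Nv(u)$. Then $\|g-\mu(u)\|^2\le64Nv(u)+2\varepsilon_0^2$. In both cases $u$ is a witness. □

**Proof of Theorem 1.** Lemma A3 applies to every distribution on $\mathcal F$, so Lemma A2 gives (4). □

### A.4 Proofs of the corollaries

**Proof of Corollary 2.** Take $\mathcal F=\{F^\star\}$. Then $\mathcal E_k(u)$ is the stated divergence divided by $n$, and is nonnegative. Any plan could be played next, so $\mathcal E_k(u)\le R$ for all $u$. The cumulative bound also gives $B\le R$. A plan with outcome $g$ is a witness, and $\log(1/w(F^\star))=0$. Apply Lemma A2. □

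**Proof of Corollary 3.** Let $f(F)$ be the competing algorithm's failure probability in $F$. Along PIM's run, $\mathbb E_{F\sim w_k}f(F)$ is a nonnegative martingale with mean at most $\delta$. By Doob's maximal inequality, it stays at most $1/2$ on an event $G$ of probability at least $1-2\delta$. On $G$, Lemma A3 gives every $w_k$ a witness.

Given the past and $u_k$, the law of $F^\star$ is $w_k$. Let $\bar Q$ be the mixture of observation laws at $u_k$. Then

$$\mathbb E[e_k\mid\text{past},u_k]\le D^2\,\mathbb E_{F,F'}h(Q_F,Q_{F'})\le4D^2\,\mathbb E_Fh(Q_F,\bar Q)\le2D^2\,\mathbb E_F\mathrm{KL}(Q_F\|\bar Q).$$

The last expectation is the conditional mutual information between $F^\star$ and $o_k$. By the chain rule, $\mathbb E\sum_ke_k\le2D^2\mathrm{Ent}(w)$. The first claim of Lemma A2 does not depend on how $w_k$ is formed, and it completes the proof. □

**Proof of Corollary 4.** Use the uniform prior.

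(a) Plans are policies and observations are trajectories. Let $P_M^\pi$ be the vector of trajectory probabilities and $J_M(\pi)$ the success probability. We may assume $\varepsilon\le1$. Set

$$\varepsilon_0=\frac\varepsilon{\sqrt{32\kappa}},\qquad F_M(\pi)=\Big((p-J_M(\pi))_+,\ \varepsilon_0\sqrt{P_M^\pi}\Big),\qquad g=0.$$

Since $|J_M(\pi)-J_{M'}(\pi)|^2\le\mathrm{TV}^2\le2h$,

$$2\varepsilon_0^2h\le\|F_M(\pi)-F_{M'}(\pi)\|^2\le4h.$$

So (1) holds with $D=2$ and $\tau^2=2\varepsilon_0^2$. Good policies have $\|F_M(\pi)\|=\varepsilon_0$, and policies with $J_M(\pi)<p-\varepsilon$ are misses. Apply Theorem 1.

(b) We may assume $\sqrt{96\kappa}\,\alpha\le D$, since otherwise every policy qualifies. Following Ng & Jordan (2000), fix $m$ independent seeds. A plan is a pair $(\pi,t)$ with $0\le t\le H$. Its outcome is $m^{-1/2}(s_t^1,\dots,s_t^m)$, and the goal is $m^{-1/2}(g,\dots,g)$. This problem is deterministic and satisfies (1) with scales $D$ and $\tau/\sqrt m$.

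Let $j=\lceil\log_2(12|\mathcal M|)\rceil$, and take $m\ge jN+C(D/\alpha)^2\log(2H|\mathcal M||\Pi|)$ for a large absolute constant $C$. Two events each have probability at least $11/12$:

- By Chernoff bounds, for all $M,\pi,t$, the mean $X$ of $\|s_t-g\|^2$ and its seed average $\hat X$ satisfy $\hat X\le2X+\alpha^2$ and $X\le2\hat X+\alpha^2$.
- For every $M$, at least one of $j$ independent runs of the competing algorithm, on disjoint blocks of seeds, plays a good policy.

On both events, replaying these runs solves the seeded class to accuracy $\sqrt3\alpha$ with $jN(H+1)$ plans. Apply Theorem 1 with $\varepsilon^2=96\kappa\alpha^2$. By Markov's inequality, with probability at least $5/6$, PIM observes a non-miss within polynomially many plans, each costing $m$ episodes. That plan has $X\le2\varepsilon^2+\alpha^2$. □

### A.5 Coarsely injective dynamics

We use Borsuk's theorem (1933): a continuous odd map from the boundary of a centered ball in $\mathbb R^n$ to $\mathbb R^n\setminus\{0\}$ is not null-homotopic. We also use Brouwer's theorem: a continuous self-map of a closed ball has a fixed point.

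**Proof of Theorem 5.** By Lemma A2 it suffices to find a witness for an arbitrary distribution on $\mathcal F$. Any plan with $v(u)\ge r^2/4$ is one. Otherwise, whenever $\|u-u'\|\ge a$, Minkowski's inequality gives

$$2r\le\big(\mathbb E\|F(u)-F(u')\|^2\big)^{1/2}<\|\mu(u)-\mu(u')\|+r.\tag{9}$$

The map $\mu$ is continuous, being a uniformly convergent sum, and $\|\mu(0)-g\|\le r$. On the sphere $\|u\|=a$, consider for $t\in[0,1]$ the homotopies

$$\mu(u)-(1-t)g-t\mu(0)\qquad\text{and then}\qquad\mu(u)-\mu(-tu).$$

By (9), neither vanishes. They join $\mu-g$ to the odd map $\mu(u)-\mu(-u)$. By Borsuk's theorem, $\mu-g$ must vanish somewhere in the ball, and that plan is a witness. □

**Proof of Proposition 6.** Assume inductively that $\|W_k-W^\star\|_F\le\|W^\star\|_F$. Then $u\mapsto g-W_k\phi(u)$ maps the ball of radius $2\|W^\star\|_F$ about $g$ into itself, and so has a fixed point. Every likelihood maximizer therefore satisfies $u_k+W_k\phi(u_k)=g$.

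It follows that $d_k=F^\star(u_k)-g$ equals the prediction error $(W^\star-W_k)\phi(u_k)$. The update is $W_{k+1}=W_k+d_k\phi(u_k)^\top$, so

$$\|W_{k+1}-W^\star\|_F^2\le\|W_k-W^\star\|_F^2-\|d_k\|^2.$$

This continues the induction, and summing proves the claim. □

### A.6 Lower bounds

**Proof of Theorem 7.** **The class.** Choose a set $\Theta$ of $\lfloor e^{n/8}\rfloor$ unit vectors with pairwise inner products at most $1/2$. Greedy selection from $\{\pm n^{-1/2}\}^n$ works, because by Hoeffding's inequality each choice excludes at most an $e^{-n/8}$ fraction.

Write $[x]$ for $x$ clipped to $[0,1]$, and $S_\theta$ for the segment from $0$ to $\theta$. Define

$$\phi_0(u)=[3-4\|u\|],\qquad\phi_\theta(u)=(1-\phi_0(u))\,[2-8\,\mathrm{dist}(u,S_\theta)],$$

$$F_\theta(u)=u-(\phi_0(u)+\phi_\theta(u))\,\theta.$$

Observations are exact and $g=0$. Since $0\le\phi_0+\phi_\theta\le1$, Theorem 5 applies with $a=4$, $r=1$ and $D=5$.

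If $\phi_\theta(u)>0$, then $\|u\|>1/2$ and $\mathrm{dist}(u,S_\theta)<1/4$, so the angle between $u$ and $\theta$ is below $30^\circ$. Hence at each $u$ at most one $\phi_\theta$ is positive.

(a) The first claim follows from Theorem 5. For the second, use the features $\phi=(\phi_0,(\phi_\theta)_{\theta\in\Theta})$. They satisfy $\|\phi\|\le1$ and $\|W^\star\|_F^2=2$, so Proposition 6 allows at most $2/\varepsilon^2=128$ misses.

(b) Suppose $\|F_\theta(u)\|\le1/8$. Then $\mathrm{dist}(u,S_\theta)\le1/8$, so $\phi_0(u)+\phi_\theta(u)=1$ and $\|u-\theta\|\le1/8$. Hence $\phi_0(u)=0$ and $\phi_\theta(u)=1$. For every other $\theta'$ we get $F_{\theta'}(u)=u$, which is a miss. Each literal plan thus tests one candidate and reveals nothing else.

(c) Let $c_\sigma=(2\pi\sigma^2)^{-n/2}$. At $u=\theta$, for the candidate with the largest posterior weight, the exact predictive density of $g$ is at least $c_\sigma/|\Theta|$. At a plan that misses in every environment, it is at most $c_\sigma e^{-1/(128\sigma^2)}$. By (3), $\sigma^2\le1/(1024n)$, so this is at most $c_\sigma e^{-8n}$. Every maximizer therefore succeeds in some environment. □

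**Proof of Proposition 8.** (a) For distinct $i,j\le m$, define a class indexed by $x\in\mathbb Z_m^m$, with a uniform prior and one-hot states. There are $m$ *probes*, and probe $a$ leads to a state displaying $x_a$. There are also $m$ *doors*. Door $x_i+x_j$ leads to the goal, and the others lead to a sink. So $N\le3$ and $\log|\mathcal F|=m\log m$.

Draw $(i,j)$ and $x$ uniformly. Until the rule plays probe $i$, probe $j$ or the correct door, every unplayed probe has a uniform posterior outcome, and all untried doors are equally likely. Up to that time, its run can be coupled with one that is independent of $(i,j,x_i+x_j)$. Each plan of that run is one of the three special plans with probability at most $2/m$. So with probability at least $1/2$, the first $\lfloor m/4\rfloor$ episodes all miss. The same then holds for some fixed pair $(i,j)$.

(b) Let $m=\lfloor L^2/4\rfloor$, let $\theta$ be uniform on $\{1,\dots,m\}$, and take $g=(1,0)\in\mathbb R\times\mathbb R^m$ and $\varepsilon=1/2$. Door $\theta$ leads to $g$, and the other doors lead to $(0,0)$. A single probe leads to $(0,\mathbf e_\theta)$, where $\mathbf e_\theta$ is a basis vector, so $N=2$.

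Use the maximum-likelihood isotropic Gaussian, with one change. While at least two candidates remain, divide the probe's standard deviation in the first coordinate by $L$. The result is an $L$-flow.

For the probe, $V\in[1/2,2]$, and (3) gives $n\sigma^2\le L^{-2}$. Thus $\mathbb E\ell(Y)\le1+\log V+L^2\sigma^2/V\le3+\log V$, so the excess is at most $1$. At the goal, the probe has

$$\ell(g)\ge L^2/2-\log2-2\log L>m.$$

With $j$ candidates left, an untried door has $\rho\le j-1$ and $V\le1$, so $\ell(g)\le m$. PIM therefore plays only doors while two candidates remain. For $T\ge m$, it has at least $(m-1)/2$ expected misses. □
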